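# Comparison-Based Algorithms Need Ω(nκ) Queries to Reach the Greedy Ratio with Constant Probability on Large Ground Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the maximization of a monotone submodular function over sets of at most $\kappa$ out of $n$ elements, by algorithms that only compare objective values. Such algorithms include Pareto optimization (PO), its biased variants, and stochastic greedy. They can come within an error $\Theta(\kappa^{-4})$ of the greedy ratio $\rho_\kappa=1-(1-1/\kappa)^\kappa$ in expectation with $O(n\ln\kappa)$ queries. We show that, for $n\ge\kappa^6$, every randomized comparison-based algorithm needs $\Omega(n\kappa)$ queries to do so with constant probability. For mutation-based algorithms with any comparison-based selection rule, the cost remains superlinear for every error $o(1/\kappa)$. The $\Omega(n\kappa)$ bound is attained by PO, which is proven to reach the exact ratio $\rho_\kappa$ in $O(nP)$ expected iterations, where $P>\kappa$ bounds the pool size. Finally, the restriction to comparisons is necessary: an algorithm that reads objective values reaches the same error with constant probability in $O(n\ln^3\kappa)$ queries.

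## 1 Introduction

Let $U$ be a ground set of size $n$, and let $\Delta f(X,u)=f(X\cup\{u\})-f(X)$. A function $f:2^U\to\mathbb R_{\ge0}$ is monotone submodular if $\Delta f(X,u)\ge\Delta f(Y,u)\ge0$ whenever $X\subseteq Y$. The following problem is considered.

**Problem 1 (SM).** Given a monotone submodular $f$ with $f(\emptyset)=0$ and a budget $\kappa\in\{1,\dots,n\}$, maximize $f(X)$ subject to $|X|\le\kappa$.

The greedy algorithm achieves the ratio
$$\rho_\kappa=1-(1-1/\kappa)^\kappa=1-1/e+\Theta(1/\kappa)$$
in $O(n\kappa)$ queries [Nemhauser et al., 1978]. The evolutionary algorithm PO keeps a pool of sets of size below $P$. The argument of Friedrich and Neumann [2014] shows that the pool reaches ratio $\rho_\kappa$ after $O(nP\kappa)$ expected iterations.

Crawford [2021] obtained two speedups by changing the type of guarantee, from the expected time to reach a ratio to the expected ratio at a fixed time. First, PO has expected ratio $(1-\epsilon)(1-1/e)$ after $O(nP\ln(1/\epsilon))$ iterations. Second, biased selection gives nearly the same ratio in $O(n\ln P\ln(1/\epsilon))$ iterations for all budgets (BPO), or in $O(n\ln(1/\epsilon))$ for one budget ($\kappa$-BPO).

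The analysis of BPO, like that of stochastic greedy [Mirzasoleiman et al., 2015], passes through the bound
$$1-\left(1-\frac{1-\epsilon}{\kappa}\right)^\kappa\ge\rho_\kappa-\epsilon .$$
In expectation, therefore, any inverse polynomial error from $\rho_\kappa$ costs only $O(n\ln\kappa)$ queries. We ask whether the two speedups survive when the algorithm must actually find a set of this quality. The first does. The second does not, for any algorithm that uses $f$ only through comparisons.

### 1.1 Contributions

Theorem 1 gives two lower bounds for reaching ratio $\rho_\kappa-\epsilon$ with constant probability. Both assume $\kappa\ge2$, $n\ge\kappa^6$ and $\epsilon\le10^{-7}/\kappa$.

- Every randomized comparison-based algorithm needs $\Omega(n\kappa)$ queries if $\epsilon=O(\kappa^{-4})$. This holds for any selection, mutation or crossover operators, with unlimited memory and with infeasible queries allowed.
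- Every comparison-based algorithm that starts from $\emptyset$ and uses standard bit mutation needs $\Omega(n\min\{\kappa,(\kappa\epsilon)^{-1/3}\})$ queries. So no redesign of the selection rule of $\kappa$-BPO gives linear time at error $o(1/\kappa)$.

Theorem 2 proves that PO reaches exactly $\rho_\kappa$ in $O(nP)$ expected iterations, for all $n$ and all $\kappa<P$. This removes a factor $\kappa$ from the bound of Friedrich and Neumann without weakening their guarantee. For $P=O(\kappa)$ and $n\ge\kappa^6$, PO is thus an asymptotically optimal comparison-based algorithm for this ratio.

Theorem 3 shows that objective values circumvent the lower bound. For $n\ge\kappa^6$, the resulting query complexities at ratio $\rho_\kappa-10^{-7}\kappa^{-4}$ are as follows.

| Access to $f$ | Guarantee | Queries | Source |
|---|---|---|---|
| comparisons | in expectation | $O(n\ln\kappa)$ | stochastic greedy |
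| comparisons | with probability $2/3$ | $\Theta(n\kappa)$ | Theorems 1 and 2 |
| values | with probability $2/3$ | $O(n\ln^3\kappa)$ | Theorem 3 |

### 1.2 Additional Related Work

For value queries and constant ratios, Kuhnle [2021] and Li et al. [2022] proved lower bounds of $\Omega(n/\kappa)$. Peng and Rubinstein [2025] strengthened these to $\tilde\Omega(n)$. The closest superlinear bound is due to Jiang et al. [2026]: deterministic algorithms need $\Omega(n^{4/3})$ value queries for ratio $1-1/e$ when $\kappa=\lfloor n^{2/3}\rfloor$. Theorem 1 concerns a weaker oracle and a higher ratio, but it covers randomized algorithms and matches the cost of greedy.

Our instances perturb a hidden-optimum construction in the style of Nemhauser and Wolsey [1978]. They are truncated so that large queries carry no information, as in Kuhnle [2021]. The new ingredient is a perturbation at a hidden cardinality that leaves the visible order of sets unchanged.

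For Pareto optimization with $P=O(\kappa)$, the expected time $O(n\kappa^2)$ appears in Qian et al. [2015] and more recently in Wigney and Neumann [2026]. Neumann and Witt [2023] obtain $O(n\kappa\ln n)$ with high probability by changing the selection rule. Theorem 2 is about the unchanged algorithm. Its proof uses Crawford's idea of counting progress from all elements of an optimal set, and its potential is a weighted hypervolume in the sense of Zitzler et al. [2007].

Comparison-based models are standard in evolutionary computation [Doerr and Winzen, 2014]. For submodular functions they have been studied in learning [Balcan et al., 2016] and under matroid constraints [arXiv:2612.48037].

## 2 Algorithms and Theoretical Results

The lower bounds are presented in Section 2.1, the analysis of PO in Section 2.2, and the value-based algorithm in Section 2.3. Proofs of the lemmas are in the appendix.

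**Definitions and Notation.**

(i) Let $q=1-1/\kappa$, so that $1/4\le q^\kappa\le1/e$ for $\kappa\ge2$. A set is *feasible* if its size is at most $\kappa$. An optimal set of size $\kappa$ is denoted $A^*$, and $\mathrm{OPT}=f(A^*)$. For every $X$,
$$\mathrm{OPT}-f(X)\le\sum_{u\in A^*}\Delta f(X,u).\tag{1}$$

(ii) A *comparison-based* algorithm adaptively queries arbitrary sets. After each query it learns whether the value is less than, equal to, or greater than that of each earlier query. The empty set counts as already queried, and the output counts as a query.

(iii) An algorithm is *local* if each query has an earlier query as its parent, at expected Hamming distance at most 1 given the history. Greedy, stochastic greedy, PO, BPO and $\kappa$-BPO are all local and comparison-based.

(iv) $X\preceq Y$ means that $f(X)\le f(Y)$ and $|X|\ge|Y|$.

(v) The additive drift theorem [He and Yao, 2001] is used in the following form. Suppose that a process stays in an interval of length $D$ and has conditional expected increase at least $c>0$ at each step before a stopping time. Then that time has expectation at most $D/c$.

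### 2.1 Lower Bounds for Comparison-Based Algorithms

#### Description of the Instances

Let $\kappa\ge2$ and $n\ge\kappa^6$, and fix an integer $L$ with $1\le L\le\kappa/2$. Split $U$ into two known parts $G$ and $J$ of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. Three hidden parameters are drawn independently and uniformly:

- a set $O\subseteq G$ of size $\kappa-1$;
- an element $z\in J$;
- a level $\ell\in\{0,\dots,\kappa-L\}$.

The optimal set will be $A^*=O\cup\{z\}$. The *type* of a set $S$ is $(|S\cap G|,|S\cap J|)$, and a function of types is applied to a set through its type. Define
$$\eta=\frac1{7000\kappa^3},\quad\delta=\frac{\eta}{20\kappa},\quad\alpha=\frac{1+\delta}{\kappa},\quad\beta=\alpha-\delta,\quad\theta=\frac1{\kappa-1}.$$
Then
$$(\kappa-1)\alpha+\beta=1,\qquad\beta\ge\frac1{2\kappa},\qquad(1-\alpha)^\kappa\ge q^\kappa-\delta\ge\frac15.\tag{2}$$

Let $\phi(x)=(1-x^2)^2$ for $|x|\le1$, and $\phi(x)=0$ otherwise. For integers $a,b\ge0$, put
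$$\begin{aligned}
\pi(a,b)&=(1-\alpha)^a(1-\beta)^b,\\
\lambda(a,b)&=\eta L^2\,\phi\!\left(\frac{a+b-\ell}{L}\right)\phi\!\left(\frac bL\right),\\
d(a,b)&=\sum_{x,y\ge0}\binom{x+y}{y}\theta^{y+1}\lambda(a+x,b+y),\\
\psi(a,b)&=d(a,b+1)+\lambda(a,b).
\end{aligned}$$
The functions $\lambda$, $d$ and $\psi$ vanish when $a+b\ge\kappa$. Set
$$m_u=\alpha\pi-\theta\psi\quad(u\in O),\qquad m_z=\beta\pi-d+\psi.$$
With $d_0=d(0,0)$, the objective is defined by
$$r(S)=\sum_{u\in A^*\setminus S}m_u(S\setminus A^*),\qquad f(S)=1-d_0-\max\{r(S),\delta\}.$$

#### Analysis of the Instances

**Theorem 1.** *There is an absolute constant $C$ such that the following holds. Let $\kappa\ge2$, $n\ge\kappa^6$, $0\le\epsilon\le10^{-7}/\kappa$ and $\Lambda=1+(\kappa^4\epsilon)^{1/3}$. For every randomized comparison-based algorithm and every $T$, there is an instance of SM on which the first $T$ queries include a feasible set of value at least $(\rho_\kappa-\epsilon)\mathrm{OPT}$ with probability at most*
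$$\frac{C\Lambda^2T}{n\kappa}.$$
*If the algorithm is also local, the bound improves to $C\Lambda T/(n\kappa)$.*

**Overview of Proof of Theorem 1.** Near level $\ell$, the gains of ordinary elements fall slightly short of what the greedy ratio requires. The element $z$ makes up the difference in (1), but only in sets whose size is close to $\ell$. An algorithm that reads values could locate $\ell$ from the shortfall. The instances are arranged so that the shortfall changes no comparison. Group testing for $z$ also fails, since the advantage of $z$ disappears in sets with more than $L$ elements of $J$. The algorithm must therefore search over pairs $(z,\ell)$.

*Proof.* Let $L$ be the least positive integer with $\epsilon\le\delta L^3/2$. Then $L=O(\Lambda)$. Also $L\le\kappa/2$, because $2\epsilon/\delta\le0.028\kappa^3<\lfloor\kappa/2\rfloor^3$.

**Lemma 1.** *The function $f$ is monotone submodular, $f(\emptyset)=0$, and $\mathrm{OPT}=f(A^*)=1-d_0-\delta$.*

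Let $K=\lceil2\kappa\ln(1/\delta)\rceil=O(\kappa\ln\kappa)$. Call a set $S$ *revealing* if at least one of the following holds:

- (R1) $|S|<K$ and $|S\cap A^*|\ge2$;
- (R2) $z\in S$, $|S\cap J|\le L$ and $\big||S|-1-\ell\big|<L$.

Define $f_0(S)=1-\max\{\pi(S),\delta\}$. This function does not depend on the hidden parameters.

**Lemma 2.** *Any two non-revealing sets compare in the same way under $f$ and under $f_0$.*

**Lemma 3.** *Every feasible non-revealing set $S$ has $f(S)\le\rho_\kappa\mathrm{OPT}-\frac34\delta L^3$.*

Run the algorithm on $f_0$ and on $f$ with the same random bits. Let $S_1,\dots,S_T$ be its queries on $f_0$; they are independent of $(O,z,\ell)$. If none of them is revealing, then the two runs coincide by Lemma 2. In that case the algorithm fails, by Lemma 3 and $\mathrm{OPT}\le1$. It therefore suffices to bound the probability that some $S_t$ is revealing.

Two fixed elements both lie in $A^*$ with probability at most $9\kappa^2/n^2$. So a fixed set satisfies (R1) with probability at most
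$$\frac{9K^2\kappa^2}{n^2}=O\!\left(\frac{\kappa^4\ln^2\kappa}{n^2}\right)=O\!\left(\frac1{n\kappa}\right).$$
There are at least $n\kappa/6$ equally likely pairs $(z,\ell)$, and a fixed set satisfies (R2) for at most $2L^2$ of them. A union bound gives total probability $O(L^2T/(n\kappa))$.

Now suppose that the algorithm is local. Define
$$\mathcal C(S)=\left\{(u,i)\in(S\cap J)\times\mathbb Z:\ |S\cap J|+\big||S|-1-i\big|<2L\right\}.$$
Condition (R2) implies $(z,\ell)\in\mathcal C(S)$. If $S'$ differs from $S$ in one element, then $|\mathcal C(S')\setminus\mathcal C(S)|\le12L$, for the following reasons.

- A newly added element occurs in at most $4L$ pairs.
- At most $2L$ other elements occur in $\mathcal C(S')$. Each gains at most four pairs, since the left side of the defining inequality changes by at most 2.

Hence each query has, in expectation, at most $12L$ pairs that its parent does not have. It follows that $\mathbb E\big|\bigcup_t\mathcal C(S_t)\big|\le12LT$, and (R2) occurs with probability $O(LT/(n\kappa))$.

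In both cases, averaging over $(O,z,\ell)$ gives the required instance. ∎

### 2.2 Pareto Optimization (PO)

#### Description of PO

We use the version of Crawford [2021], with $\kappa<P\le n+1$. The pool $\mathcal S$ starts as $\{\emptyset\}$. It holds at most one set $\mathcal S[i]$ of each size $i$. An iteration has three steps.

1. Draw $i$ uniformly from $\{0,\dots,P-1\}$. If $\mathcal S[i]$ does not exist, do nothing.
2. Generate $B'$ from $\mathcal S[i]$ by flipping the membership of each element independently with probability $1/n$.
3. If $|B'|<P$ and no $Y\in\mathcal S$ has $B'\preceq Y$, delete all $Y\preceq B'$ from the pool and insert $B'$.

Once a set $X$ of size below $P$ has been generated, the pool always contains some $Y\succeq X$. The probability of selecting a given pool set and flipping exactly one given element is
$$p=\frac{(1-1/n)^{n-1}}{nP}\in\left[\frac1{enP},\frac1{nP}\right].$$

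#### Analysis of PO for SM

**Theorem 2.** *For every instance of SM and every $\kappa<P\le n+1$, the expected number of iterations until the pool of PO contains a feasible set of value at least $\rho_\kappa\mathrm{OPT}$ is $O(nP)$.*

The bound is tight for every $\kappa$ and $P$. If $f(X)=|X\cap\{z\}|$, the pool remains $\{\emptyset\}$ until $z$ is flipped, and this takes $nP$ iterations in expectation.

**Overview of Proof of Theorem 2.** The surplus of a set measures its lead over the worst-case greedy trajectory. Initially the surplus is zero, and there may be only one element that keeps it nonnegative. However, adding two elements of $A^*$ in quick succession creates a surplus of at least $1/(2\kappa^3)$. From then on, a weighted area under the pool grows by a factor $\kappa^{\Omega(1)}$ per $nP$ iterations, on average on the logarithmic scale. This area has only a polynomial range.

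*Proof.* For $\kappa=1$, it suffices to add the best element to $\emptyset$, which takes at most $enP$ expected iterations. Let $\kappa\ge2$ and normalize $\mathrm{OPT}=1$; the case $\mathrm{OPT}=0$ is trivial. For feasible $X$, define the *residual* and the *surplus*
$$r(X)=1-f(X),\qquad s(X)=1-r(X)/q^{|X|}.$$
Call $X$ a *solution* if $r(X)\le q^\kappa$. Note that $s(\emptyset)=0$ and $s\le1$, and that $X\preceq Y$ implies $s(X)\le s(Y)$. For $|X|<\kappa$ and $u\notin X$,
$$s(X\cup\{u\})=s(X)+\frac{\Delta f(X,u)-r(X)/\kappa}{q^{|X|+1}}.\tag{3}$$

Let $\sigma=1/(2\kappa^3)$. Call the pool *ready* if it contains a solution or a feasible set of surplus at least $\sigma$. A ready pool stays ready.

**Lemma 4.** *The pool becomes ready after $O(nP)$ iterations in expectation.*

**Lemma 5.** *Starting from a ready pool, a solution is found after at most $20enP$ iterations in expectation.*

The theorem follows by adding the two bounds. ∎

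### 2.3 Using Objective Values

#### Description of the Algorithm

The subroutine $\mathrm{Test}(V)$ maintains a pair $(X,i)$, initially $(\emptyset,0)$, with score
$$y(X,i)=q^{-i}\left[(1+\epsilon)V-q^{-i}(V-f(X))\right].$$
It repeatedly samples $u\in U$ uniformly and moves to $(X\cup\{u\},i+1)$ if this raises the score. It *passes* when $i=\kappa$.

The algorithm first computes $v=\max_uf(\{u\})$, which we may assume is positive. Let $V_j=v(1+\epsilon/2)^j$ for $0\le j\le N$, where $N$ is least with $V_N>\kappa v$. Index 0 is regarded as passed, by the best singleton, and index $N$ as failed.

Binary search finds a passed index whose successor failed, using at most $M=\lceil\log_2N\rceil$ tests. A test fails if it has not passed after $\lceil3Mn\log_2(24\kappa/\epsilon)\rceil$ samples. The set belonging to the final passed index is returned.

#### Analysis of the Algorithm for SM

**Theorem 3.** *Let $\kappa\ge2$ and $0<\epsilon\le1/2$. The algorithm makes $O(n\ln^3(\kappa/\epsilon))$ value queries. With probability at least $2/3$, it returns a feasible set of value at least $(\rho_\kappa-\epsilon)\mathrm{OPT}$.*

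*Proof.* The query bound follows from $M=O(\ln(\kappa/\epsilon))$. The score starts at $\epsilon V$ and never decreases. So a passed test yields a feasible $X$ with
$$f(X)\ge(1-(1+\epsilon)q^\kappa)V\ge(\rho_\kappa-\epsilon/2)V.$$

Suppose that $v\le V\le\mathrm{OPT}$. Write $y=y(X,i)$ and $y_u=y(X\cup\{u\},i+1)$. By (1), the average of $y_u$ over $u\in A^*$ is at least $y/q$. Hence $\sum_{u\in A^*}(y_u/y-1)\ge1$, and
$$\sum_{u\in A^*}\log_2\max\{1,y_u/y\}\ge\log_2\Big(1+\sum_{u\in A^*}\max\{0,y_u/y-1\}\Big)\ge1.$$
Thus $\log_2y$ has drift at least $1/n$ per sample. Since $\mathrm{OPT}\le\kappa v$, the score never exceeds $4(2V+4\,\mathrm{OPT})\le24\kappa V$. Without the cutoff, the test therefore passes within $n\log_2(24\kappa/\epsilon)$ expected samples.

By Markov's inequality and a union bound, with probability at least $2/3$ no test with $V\le\mathrm{OPT}$ fails. The final passed value then exceeds $\mathrm{OPT}/(1+\epsilon/2)$, which gives the stated ratio. ∎

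## 3 Conclusions

At the greedy ratio, the two speedups of Crawford [2021] behave differently. The $O(nP)$ bound for PO holds for the time to actually find a solution. The nearly linear bounds for biased selection depend on averaging the objective value: on large ground sets, no comparison-based algorithm finds such a solution with constant probability in $o(n\kappa)$ queries.

Theorem 1 concerns errors below the gap between $\rho_\kappa$ and $1-1/e$, and it makes no claim at ratio $1-1/e$ or lower. It is tight for $\epsilon=O(\kappa^{-4})$. We do not know the optimal dependence on larger $\epsilon$, or how far the condition $n\ge\kappa^6$ can be relaxed.

## 4 Appendix: Algorithms and Theoretical Results

### 4.1 Lemmas Used for the Proof of Theorem 1

Only terms with $x+y\le\kappa-1$ contribute to $d$. Their coefficients sum to
$$\theta\sum_{j=0}^{\kappa-1}(1+\theta)^j=q^{-\kappa}-1\le3.\tag{4}$$
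In particular, $0\le d\le3\eta L^2$. Pascal's identity gives
$$d(a,b)=d(a+1,b)+\theta\psi(a,b).\tag{5}$$
Write $R=\pi-d$. By (2), $\sum_{u\in A^*}m_u=R$.

**Proof of Lemma 1.** We have $|\phi|\le1$ and $|\phi'|\le2$, and $\phi'$ is 8-Lipschitz. By the product rule, every second forward difference of $\lambda$, pure or mixed, has absolute value at most $24\eta$. By (4), the corresponding bounds for $d$ and $\psi$ are $72\eta$ and $96\eta$.

Each $m_u$ therefore equals $\alpha\pi$ or $\beta\pi$ plus a perturbation whose second differences are at most $168\eta$ in absolute value. The perturbation vanishes when $a+b\ge\kappa$. When $a+b<\kappa$, the second differences of $\alpha\pi$ and $\beta\pi$ are at least
$$\beta^3(1-\alpha)^\kappa\ge\frac1{40\kappa^3}>168\eta .$$
Hence all second differences of $m_u$ are nonnegative.

Both first differences of $m_u$ are then nondecreasing in $a$. They are negative for large $a$, so $m_u$ is nonincreasing in both coordinates. It is positive for large $a$, so it is positive everywhere.

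Thus $S\mapsto m_u(S\setminus A^*)$ is nonnegative, nonincreasing and supermodular. Multiplying by the indicator of $u\notin S$ preserves these properties, and so does summing over $u$. It follows that $1-d_0-r$ is monotone submodular. So is $f$, which is its minimum with a constant.

Finally, $r(\emptyset)=1-d_0>\delta$ and $r(A^*)=0$, which give the stated values. ∎

**Proof of Lemma 2.** We first show that every non-revealing $S$ satisfies
$$f(S)=1-d_0-\max\{R(S),\delta\}.\tag{6}$$
If $|S|\ge K$, then $|S\setminus A^*|\ge\kappa$ and all perturbations vanish. In this case
$$r(S)=\pi(S\setminus A^*)\big(1-\alpha|S\cap O|-\beta|S\cap\{z\}|\big)\le\pi(S)\le e^{-K/(2\kappa)}\le\delta.$$
Also $R(S)=\pi(S)\le\delta$, so (6) holds.

Otherwise $|S\cap A^*|\le1$. Let $(a,b)$ be the type of $S\setminus A^*$.

- If $S\cap A^*=\emptyset$, then $r(S)=R(a,b)$.
- If $S\cap A^*=\{u\}$ with $u\in O$, then $r(S)=R(a,b)-m_u(a,b)=R(a+1,b)$, by (5).
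- If $S\cap A^*=\{z\}$, then $r(S)=(1-\beta)\pi(a,b)-\psi(a,b)=R(a,b+1)-\lambda(a,b)$. Here $\lambda(a,b)=0$, because (R2) fails.

This proves (6). It remains to show that $\max\{R,\delta\}$ and $\max\{\pi,\delta\}$ order the types in the same way. They coincide on types of size at least $\kappa$. Fix a size $j<\kappa$.

Within size $j$, moving from $(a,b)$ to $(a-1,b+1)$ strictly increases $\pi$. It increases no term of $d$, since $\phi$ is nonincreasing on $[0,\infty)$. So it strictly increases $R$ as well.

Across sizes, every type of size $j$ satisfies
$$\pi\ge R\ge(1-\alpha)^j-3\eta L^2>(1-\alpha)^{j+1}+\kappa\delta\ge(1-\beta)^{j+1}>\delta.\tag{7}$$
The middle inequality holds because
$$\alpha(1-\alpha)^j\ge\frac1{5\kappa}>\eta\kappa^2\ge3\eta L^2+\kappa\delta.$$
Every type of larger size has $R\le\pi\le(1-\beta)^{j+1}$. Hence the two orders agree. ∎

**Proof of Lemma 3.** Keeping only the terms with $y=0$ and $x\ge\ell$ gives
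$$d_0\ge\theta\eta L^2\sum_{i=0}^{L-1}\phi(i/L)\ge\theta\eta L^3\int_0^1\phi\ge\frac{\eta L^3}{2\kappa}=10\delta L^3.$$
Every feasible set has $R\ge(1-\alpha)^\kappa\ge q^\kappa-\delta$. This follows from (7) for sizes below $\kappa$, and from $R=\pi$ at size $\kappa$. By (6), a feasible non-revealing $S$ therefore has $f(S)\le\rho_\kappa-d_0+\delta$.

Since $\rho_\kappa\le3/4$, we also have $\rho_\kappa\mathrm{OPT}\ge\rho_\kappa-\frac34(d_0+\delta)$. The difference between the two bounds is $\frac14d_0-\frac74\delta\ge\frac34\delta L^3$. ∎

### 4.2 Lemmas Used for the Proof of Theorem 2

**Proof of Lemma 4.** Call a feasible set *on track* if its surplus is nonnegative. While the pool is not ready, let $h$ be the largest size of an on-track set in the pool. Then $0\le h<\kappa$.

**Claim 1.** *If an on-track set $X$ has been generated and the pool is not ready, then $\mathcal S[|X|]$ exists and is on track. In particular, $h$ never decreases.*

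The pool contains some $Y\succeq X$. If $|Y|<|X|$, then $r(Y)\le q^{|Y|+1}$. This gives $s(Y)\ge1/\kappa\ge\sigma$, contrary to the assumption.

**Claim 2.** *Suppose that the pool is not ready. Let $X=\mathcal S[h]$, let $v\in A^*$ have the largest gain at $X$, and let $Y=X\cup\{v\}$. Then $Y$ is on track and has size $h+1$. Either generating $Y$ makes the pool ready, or else $h\le\kappa-2$, $A^*\cap X=\emptyset$, and $s(Y\cup\{u\})\ge\sigma$ for all $u\in A^*\setminus\{v\}$.*

The first statement follows from (1), (3) and $r(X)>0$. If $h=\kappa-1$, then $Y$ is a solution. So suppose that $h\le\kappa-2$ and $s(Y)<\sigma$. Then
$$\Delta f(X,v)\le q^h-(1-\sigma)q^{h+1}\le q^h(1/\kappa+\sigma).$$
For $u\in A^*\setminus\{v\}$, inequality (1) and submodularity give
$$r(Y\cup\{u\})\le(\kappa-2)\Delta f(X,v)\le q^h\left(q^2-\frac1{2\kappa^2}\right).$$
Thus $s(Y\cup\{u\})\ge1/(2\kappa^2)\ge\sigma$. In particular $u\notin Y$, which proves the claim.

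If $h>\min\{\kappa-2,n-\kappa\}$, the second alternative of Claim 2 is impossible. Each iteration then makes the pool ready with probability at least $p$, so at most $enP$ further iterations are needed in expectation. Assume from now on that $h\le\min\{\kappa-2,n-\kappa\}$.

Encode an iteration as a *step* $(i,F)$, where $F\subseteq\{1,\dots,n\}$ is the set of flipped positions. Positions refer to the following listing of $U$: first the parent $B$, then $A^*\setminus B$ in order of decreasing gain at $B$, then the remaining elements. Ties are broken in a fixed way. The steps are independent and identically distributed. For the current value of $h$, distinguish three kinds of step:

- I: the step $(h,\{h+1\})$;
- II: the $\kappa-1$ steps $(h+1,\{j\})$ with $h+2\le j\le h+\kappa$;
- III: steps with $i\ge h+1$ that flip at least $\max\{1,i-h-1\}$ of the first $i$ positions.

The probability of flipping at least $j\ge1$ of the first $i$ positions is at most $(i/n)^j/j!\le i/(n\,j!)$. So kind III has probability at most
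$$\frac1{nP}\left(h+1+\sum_{j\ge1}\frac{h+1+j}{j!}\right)=\frac{e(h+2)}{nP}\le\frac{e\kappa}{nP}.$$
Let $w=\lfloor nP/(8\kappa)\rfloor$. With probability at least $1/2$, the next $w$ steps include none of kind II or III.

Call a sequence of $w$ steps *quiet* if it has no step of kind II or III and, when applied to the current pool, leaves the pool not ready with $h$ unchanged. By Claims 1 and 2, a quiet sequence generates no on-track set of size $h+1$ and has no step of kind I.

*Case 1: quiet sequences have probability at most $1/4$.* With probability at least $1/4$, the pool becomes ready or $h$ increases within $w$ steps.

*Case 2: quiet sequences have probability greater than $1/4$.* Take a quiet sequence, and insert a step of kind I and, later, a step of kind II. We show that the new sequence makes the pool ready. Suppose that it does not.

In the absence of kind III, a parent of size at least $h+1$ produces either itself or a set of size at least $h+2$. Moreover, offspring of size above $h$ never affect pool sets of size at most $h$. So the pool sets of size at most $h$ evolve exactly as in the quiet run, and the original steps produce the same offspring from them.

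The only on-track set of size $h+1$ that is generated is therefore the set $Y$ from the inserted step of kind I. By Claim 1, $\mathcal S[h+1]=Y$ from then on. The inserted step of kind II adds an element of $A^*\setminus Y$ to $Y$. By Claim 2 this makes the pool ready, a contradiction.

The inserted steps are the only ones of their kinds, so distinct choices give distinct sequences. Hence the pool becomes ready within $w+2$ steps with probability at least
$$\frac14\binom{w+2}{2}(\kappa-1)p^2\ge\frac1{1024e^2\kappa}.$$

To finish, let $\Psi=h$ while the pool is not ready and $h\le\min\{\kappa-2,n-\kappa\}$, and let $\Psi=2\kappa$ otherwise. This quantity never decreases. In both cases, a block of $w+2$ iterations increases it by $\Omega(1)$ in expectation. So $O(\kappa)$ blocks suffice in expectation, and each has length $O(nP/\kappa)$. ∎

**Proof of Lemma 5.** To each feasible set $X$ with $s(X)>0$, assign the rectangle
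$$[0,\kappa^{f(X)}]\times[0,s(X)].$$
Let $Z$ be the area of the union of the rectangles of the pool sets. If $X\preceq Y$, the rectangle of $Y$ contains that of $X$. So the union never shrinks, and it contains the rectangle of every feasible set generated so far. Unless the ready pool already contains a solution, $\sigma\le Z\le\kappa$ throughout.

Suppose that no solution has been found. Let $X_1,\dots,X_m$ be the pool sets with maximal rectangles, in order of increasing value. Their surpluses satisfy $s_1>\dots>s_m>s_{m+1}:=0$. Each has $|X_j|<\kappa$ and $r(X_j)>q^\kappa\ge1/4$. The weights
$$p_j=\kappa^{f(X_j)}(s_j-s_{j+1})/Z$$
sum to 1.

Fix $j$ and write $X=X_j$. For $u\in A^*$, put $g_u=\Delta f(X,u)$ and $\bar g=r(X)/\kappa$, and define
$$c_u=\frac{\kappa^{f(X)}}{Z}\max\left\{0,\ s_j-s_{j+1}+\frac{g_u-\bar g}{q^{|X|+1}}\right\}.$$
By (1), $\sum_u(g_u-\bar g)\ge0$. Therefore $\sum_uc_u\ge\kappa p_j$.

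Let $Z_u$ be the area after $X$ is selected and only $u$ is flipped. We claim that
$$\log_\kappa(Z_u/Z)\ge g_u\min\{c_u,1\}+\log_\kappa\max\{c_u,1\}.\tag{8}$$
If $u\in X$ or $c_u=0$, the right side is zero. Otherwise the rectangle of $X\cup\{u\}$ joins the union, and its height is given by (3). Above height $s_{j+1}$, the old union has width at most $\kappa^{f(X)}$. Hence
$$Z_u/Z\ge1+c_u(\kappa^{g_u}-1).$$
For $c_u\le1$ this is at least $\kappa^{g_uc_u}$, by the weighted AM–GM inequality. For $c_u>1$, the new rectangle alone has area at least $Zc_u\kappa^{g_u}$. This proves (8).

Since $p_j\le1$, we have $(g_u-\bar g)(\min\{c_u,1\}-p_j)\ge0$. Summing over $u$ gives
$$\sum_ug_u\min\{c_u,1\}\ge\bar g\sum_u\min\{c_u,1\}\ge\frac1{4\kappa}\sum_u\min\{c_u,1\}.$$
By concavity of the logarithm on $[1,\kappa]$,
$$\log_\kappa\max\{c,1\}\ge\frac{\min\{c,\kappa\}-\min\{c,1\}}{\kappa-1}.$$
Together with (8), these yield
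$$\sum_u\log_\kappa(Z_u/Z)\ge\frac1{4\kappa}\sum_u\min\{c_u,\kappa\}\ge\frac1{4\kappa}\min\Big\{\sum_uc_u,\ \kappa\Big\}\ge\frac{p_j}4.$$

The events indexed by the pairs $(j,u)$ are disjoint, and each has probability $p$. Summing over $j$ shows that $\log_\kappa Z$ has drift at least $1/(4enP)$ per iteration. It stays in an interval of length $1+\log_\kappa(2\kappa^3)\le5$. The additive drift theorem gives the bound $20enP$. ∎
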